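# Substitutes up to a Fixed Cost: Exact Returns to Observations in Gaussian Linear Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm with Gaussian beliefs learns a linear model with Gaussian noise and predicts under quadratic loss. I derive restrictions on its returns to observations that hold exactly in finite samples, for any number of covariates and any correlation among covariates and among weights. If every covariate is available at prediction, independent datasets whose standardized information is rotation invariant are substitutes. This covers elliptical samples of any size and quality. If $P$ covariates arrive only after the prediction, returns can increase, but in Gaussian samples the increase amounts to a fixed cost of at most $P$ observations. Value lies between a concave curve and the same curve delayed by $P$, and value divided by $N-P$ never rises with the sample size $N>P$. The marginal contributions of the holders of such a sample therefore sum to at most $N/(N-P)$ times its value. These bounds are sharp. Without a restriction on the distribution of covariates, value can take any increasing shape over a finite range of sample sizes.

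**JEL Classification:** C11, C55, D24, D83, L41.

**Keywords:** value of data, returns to scale, substitutes, learning curves, privileged information, barriers to entry.

## 1 Introduction

Suppose a court must decide how many search sessions an incumbent should hand to a rival. If each session is worth less than the one before, a small transfer closes a large part of the gap. If each is worth more, a small transfer may do nothing, and the court needs to know how large the transfer must be. It will not know how the covariates are correlated or which of them matter, so it needs an answer that depends on neither.

Colla Rizzi (2026) identifies a mechanism that separates the two cases. His firm learns the weights of independent Gaussian covariates, whose number grows in proportion to the sample. In that limit, returns to observations diminish when the firm can use every covariate to predict. They can increase when its records also contain *post-prediction covariates*, such as a user's next search, which arrive too late to be used. He concludes that such covariates can create a barrier to entry and make bargaining over data break down.

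Two questions remain. The first is whether diminishing returns are a property of learning or only of the limit. A limit cannot sign the difference between the values of two consecutive observations, and particular observations are often strong complements. The second is how large the barrier can be. This paper answers both for a linear model with a Gaussian prior, Gaussian noise and quadratic loss.

**Datasets are substitutes.** Call a dataset *representative* if, once the covariates are standardized, the distribution of its information favors no direction. Gaussian and other elliptical samples from the target population are representative, whatever their size and noise level. When every covariate is available at prediction, value is submodular in independent representative datasets (Theorem 1). A firm that holds more of them gains less from the next one, in every dimension and under every Gaussian prior.

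Some such symmetry is necessary. Suppose that there are at least three covariates with a joint density, and that the second observation is never worth more than the first. Then the direction of the standardized covariates must be uniform, up to sign (Proposition 1).

**Increasing returns are a fixed cost.** Let $V(N)$ be the value of $N$ Gaussian observations when $P$ of the covariates are post-prediction covariates. There is a concave function $\bar V$ such that

$$\bar V(N-P)\le V(N)\le \bar V(N),$$

and $V(N)/(N-P)$ is nonincreasing for $N>P$ (Theorem 2). Each post-prediction covariate thus costs at most one observation, however informative it is and however it is correlated with the others. The count is exact: the delay can approach $P$, and over the first $P+1$ observations value can take any increasing shape (Proposition 2).

The firm also learns stronger weights first, in a sense that holds at every sample size. With independent covariates and weights, the delay therefore counts only those post-prediction covariates that are stronger than some usable covariate (Theorem 3).

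**The market for data.** The count $P$ can be read off the firm's records, and in Gaussian samples it bounds the effects that motivate intervention. The marginal contributions of holders exceed value by at most the fraction $P/(N-P)$. A firm with $100P$ observations obtains at least 99 percent of the value per observation of any larger firm. In a simple model in which users supply the data, at most one steady state has every firm above a threshold proportional to $P$.

**Related literature.** The closest work is Colla Rizzi (2026). Theorems 1 and 3(ii) are exact counterparts of his limit results on diminishing returns, Proposition 1(i) and Lemma 4(i). Theorem 1 also allows datasets that differ in quality and internal dependence. Theorem 2 has no counterpart there. It allows post-prediction covariates to be correlated with the others, a case that he notes is natural in search and that his model excludes.

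The value of information is not concave in general (Radner and Stiglitz 1984). With finitely many states and actions, its marginal value falls in large samples (Moscarini and Smith 2002). Börgers et al. (2013) study when signals are substitutes in every decision problem, and Liang and Mu (2020) study complementarities among fixed Gaussian sources. For fixed designs, the reduction in posterior variance is only approximately submodular (Chamon and Ribeiro 2017). Theorem 1 shows that it is exactly submodular in expectation over representative designs.

Finite-sample work on the shape of learning curves has mostly concerned monotonicity (Nakkiran et al. 2021; Viering and Loog 2023; Sellke and Yin 2025). Approximations to the risk of ridge regression (Dobriban and Wager 2018; Cheng and Montanari 2024) do not determine the sign of its second differences. Post-prediction covariates are the privileged information of Vapnik and Vashist (2009).

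Two ideas in the proofs are borrowed. Removing $P$ nuisance regressors at a cost of $P$ degrees of freedom is classical partialling out (Frisch and Waugh 1933). Theorem 3 uses the radial Laplacian on positive definite matrices (Norris et al. 1986) and a maximum principle of the kind used for eigenvector flows (Bourgade and Yau 2017).

**Roadmap.** The model is in Section 2. Section 3 treats the case in which every covariate can be used, Section 4 the case in which some cannot, and Section 5 the consequences for bargaining and entry. All proofs are in the Appendix.

## 2 Model

### 2.1 Data-Generating Process

The firm predicts $y_0=x_0^\top\beta+\varepsilon_0$ for a target individual. The covariates $x_0\in\mathbb R^K$ have mean zero and covariance $\Sigma$. The weights are $\beta\sim\mathcal N(0,\Omega)$, and $\varepsilon_0$ has mean zero and finite variance. The three are independent. The matrices $\Sigma$ and $\Omega$ are known, positive definite and otherwise arbitrary.

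When it predicts, the firm sees the first $S\ge1$ coordinates of $x_0$. The other $P=K-S$ are post-prediction covariates. I assume that the conditional mean of $x_0$ given its first $S$ coordinates is linear, as it is when $P=0$ or $x_0$ is elliptical.

### 2.2 Datasets

Each of finitely many holders $h$ has a dataset $(X_h,D_h,y_h)$, with

$$y_h=X_h\beta+D_h^{1/2}\varepsilon_h .$$

The rows of $X_h$ record all $K$ covariates of past individuals, $D_h$ is a positive definite noise covariance, and $\varepsilon_h$ is standard Gaussian. The pairs $(X_h,D_h)$, the vectors $\varepsilon_h$, the weights and $(x_0,\varepsilon_0)$ are mutually independent. The *standardized information* of the dataset is

$$B_h\equiv\Sigma^{-1/2}X_h^\top D_h^{-1}X_h\Sigma^{-1/2}.$$

A random positive semidefinite matrix $B$ is *isotropic* if $OBO^\top$ has the same distribution as $B$ for every orthogonal matrix $O$.

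**Assumption 1 (Representative datasets).** *Every $B_h$ is isotropic.*

The assumption holds in the following cases, and different holders may fall under different ones.

- The rows of $X_h$ are $r_i\Sigma^{1/2}u_i$, where the $u_i$ are independent, uniform on the sphere, and independent of the radii $r_i$ and of $D_h$. This allows heavy tails and noise that varies across individuals.
- $X_h=RG\Sigma^{1/2}$, where $G$ has independent standard Gaussian entries and is independent of $(R,D_h)$. This allows serial or within-cluster correlation in both covariates and noise.

A *Gaussian sample* of size $N$ has independent $\mathcal N(0,\Sigma)$ rows and noise covariance $\sigma^2I$, with $\sigma>0$.

### 2.3 Prediction and Value

The value $W(H)$ of a set $H$ of datasets is the amount by which they lower the smallest attainable expected squared prediction error. The expectation includes the draw of the datasets. For $N$ independent and identically distributed observations I write $V(N)$.

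The standardized weights $\Sigma^{1/2}\beta$ have prior and posterior covariance

$$C\equiv\Sigma^{1/2}\Omega\Sigma^{1/2},\qquad C_H\equiv\Big(C^{-1}+\sum_{h\in H}B_h\Big)^{-1}.$$

Let $b_1,\dots,b_K$ be their coordinates in an orthonormal eigenbasis of $C$. These *components* are independent, and I call their variances $\lambda_1\ge\dots\ge\lambda_K$ their *signals*. The *fraction learned* $\ell_k(H)$ is the expected share of the variance of $b_k$ that the datasets remove.

**Lemma 1 (Value).** *There is an orthogonal projection $\Pi$ of rank $S$ such that $W(H)=\mathbb E\operatorname{tr}[\Pi(C-C_H)]$. Under Assumption 1,*

$$W(H)=\sum_{k=1}^K\theta_k\lambda_k\,\ell_k(H),\qquad \theta_k\in[0,1],\qquad\sum_{k=1}^K\theta_k=S, \tag{1}$$

*where $\theta_k$ is the $k$-th diagonal entry of $\Pi$ in the eigenbasis.*

The number $\theta_k$ is the share of component $k$ that the firm can use. If $\Sigma$ and $\Omega$ are diagonal, the components correspond to the covariates, and $\theta_k$ is zero for a post-prediction covariate and one otherwise.

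The risk of a predictor that is linear in the training outcomes depends only on second moments. Hence $W$ is also the value of the best linear predictor under any prior with mean zero and covariance $\Omega$. For the same reason, $V$ is the value of the best linear predictor in the finite model of Colla Rizzi (2026), with $\sigma^2$ equal to the variance due to omitted covariates.

## 3 Returns to Observations

In this section $P=0$. Two given observations can still be strong complements. Let $b_1$ and $b_2$ have variances $1$ and $\delta$, with $\delta$ small, and consider exact readings of $b_2$ and of $b_2+\delta b_1$. Each alone is worth $O(\delta)$, and together they are worth $1+\delta$. Random samples contain such pairs. The question is whether they can outweigh the pairs that duplicate each other.

### 3.1 Datasets Are Substitutes

Write $H+i$ for $H\cup\{i\}$. Call a dataset *informative* if $B_h\ne0$ with positive probability.

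**Theorem 1 (Substitutes).** *Let $P=0$ and let Assumption 1 hold. For every set $H$ and distinct $i,j\notin H$,*

$$W(H+i+j)-W(H+j)\le W(H+i)-W(H).$$

*The inequality is strict if datasets $i$ and $j$ are informative.*

The proof computes the gap between the two sides. It equals

$$\mathbb E\operatorname{tr}\big[(C_H-C_{H+i})L_j\big]+\mathbb E\operatorname{tr}\big[(C_H-C_{H+j})L_i\big], \tag{2}$$

where $L_j$ is the expectation of $B_jC_{H+i+j}$ over dataset $j$ alone, and $L_i$ is defined symmetrically. The first factor in each trace is what one dataset teaches. The second is the fraction of the remaining uncertainty that the other dataset removes.

For a fixed design, this fraction is an asymmetric matrix, and the trace can be negative. For a representative dataset, the asymmetry averages out. Each term is then the trace of a product of two positive semidefinite matrices.

**Corollary 1 (Diminishing returns).** *Let $P=0$, and let observations be independent, identically distributed, representative and informative.*

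*(i) $V$ is strictly concave on $\{0,1,2,\dots\}$.*

*(ii) Fix a nonempty bounded set of positive definite matrices. The largest Bayes risk over all zero-mean priors, Gaussian or not, whose covariance lies in this set is convex in $N$.*

As noise vanishes, $\operatorname{tr}C-V(N)$ in a Gaussian sample becomes the expected squared Frobenius error of the randomized singular value decomposition with $N$ Gaussian test vectors (Dereziński and Rebrova 2024). That error is therefore convex in $N$ for every matrix.

### 3.2 The Role of the Assumptions

The Gaussian prior cannot be dropped for the Bayes predictor: with sparse weights, learning can be all or nothing (Reeves et al. 2019). Nor can the symmetry of the covariates be dropped.

**Proposition 1 (Necessity of symmetry).** *Let $P=0$ and $K\ge3$. Let observations have a common noise variance $\sigma^2$ and independent covariate vectors distributed as $x_0$, which has a density. Suppose that $V(2)\le2V(1)$ for every $\Omega$ and every $\sigma>0$. Then the direction of $\Sigma^{-1/2}x_0$, multiplied by an independent fair sign, is uniform on the sphere.*

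Noise-free observations are informative only through their directions, up to sign. In the limit without noise, the condition is therefore also sufficient, by Theorem 1.

## 4 Post-Prediction Covariates

When $P>0$, the firm spends part of its sample on components that it cannot fully use, and returns can increase. This section bounds the increase.

### 4.1 A Fixed Cost

Let $W^+(H)$ be the value of the datasets in $H$ together with $P$ further independent observations that have $\mathcal N(0,\Sigma)$ covariates and no noise.

**Theorem 2 (Fixed cost).** *Let $\Sigma$, $\Omega$ and $P$ be arbitrary.*

*(i) Under Assumption 1, there is a nondecreasing submodular function $\bar W$, with $\bar W(\varnothing)=0$, such that $W\le\bar W\le W^+$.*

*(ii) For Gaussian samples, there is an increasing concave function $\bar V\ge V$, with $\bar V(0)=0$, such that for every $N\ge P$,*

$$V(N)\ge\bar V(N-P)\qquad\text{and}\qquad V(N+1)-V(N)\le\bar V(N+1-P)-\bar V(N-P).$$

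*(iii) For Gaussian samples, $V(N)/(N-P)$ is nonincreasing on $N>P$.*

Part (i) says that all the complementarity among any number of representative datasets is worth at most $P$ exact observations. In a Gaussian sample, $P$ ordinary observations suffice. By part (iii), the next observation is never worth more than total value divided by $N-P$.

The argument has two steps. First, the vector $\theta$ in Equation (1) is an average of vectors with $S$ ones and $P$ zeros. A firm with correlated covariates is therefore an average of firms with independent ones, each of which has exactly $P$ post-prediction covariates.

Second, for each of these firms, the unknown weights on the post-prediction covariates add noise to only $P$ linear combinations of the sample. After a rotation, the firm has $N-P$ clean observations and $P$ degraded ones. A further individual adds one clean observation and makes the degraded ones worse. Theorem 1, applied to observations of unequal quality, then bounds the gain.

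**Proposition 2 (Sharpness).**

*(i) For all $S$ and $P$, there are environments with Gaussian samples in which $V(N)$ is arbitrarily close to $\min\{(N-P)_+,S\}$ at every $N$.*

*(ii) Let $0<v_1<\dots<v_n=1$ and $\eta>0$. There is an environment with Gaussian samples and $P=n-1$ in which $|V(N)/V(n)-v_N|<\eta$ for $N=1,\dots,n$.*

*(iii) The same approximation is possible with $P=0$ if the covariates follow a mixture of two centered Gaussian distributions.*

In part (iii), a rare group of individuals accounts for most of the prediction error and almost never appears in the sample. An accelerating learning curve is thus evidence of post-prediction covariates only when the distribution of covariates is restricted.

### 4.2 Which Covariates Count

The bound in Theorem 2 treats all post-prediction covariates alike. Weak ones cause no increasing returns, because successive observations are spent on ever weaker components.

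**Theorem 3 (Order of learning).** *Consider Gaussian samples.*

*(i) For every $r$, the sum $\ell_1(N)+\dots+\ell_r(N)$ over the $r$ strongest components is concave in $N$.*

*(ii) If $\theta_1\lambda_1\ge\dots\ge\theta_K\lambda_K$, then $V$ is concave.*

*(iii) Let $\Sigma$ and $\Omega$ be diagonal. Let $P^*$ be the number of post-prediction covariates with more signal than the weakest covariate available at prediction. There is a concave function $\bar V$, with $\bar V(0)=0$, such that $\bar V(N-P^*)\le V(N)\le\bar V(N)$ for every $N\ge P^*$.*

The threshold in part (iii) cannot be raised. Take one usable covariate of signal $a$ and one post-prediction covariate of signal $c$. As noise vanishes, $V(1)\to a\sqrt a/(\sqrt a+\sqrt c)$ and $V(2)\to a$. Returns then increase as soon as $c>a$.

## 5 The Market for Data

### 5.1 Payments to Holders

I use the bargaining protocol of Colla Rizzi (2026). The firm deals with a set $\mathcal H$ of at least two holders. It pays holder $h$ a share $\varphi\in(0,1]$ of its marginal contribution $\Delta_h\equiv W(\mathcal H)-W(\mathcal H\setminus\{h\})$. Bargaining breaks down if the payments exceed $W(\mathcal H)$. Coalitions without the firm are worth zero.

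**Corollary 2 (Division of value).**

*(i) Let $P=0$, and let the datasets be representative and informative. Then $\sum_h\Delta_h<W(\mathcal H)$, the resulting allocation is in the core, and any two holders strictly gain by bargaining as one.*

*(ii) For any $P$, let the holders own disjoint parts of a Gaussian sample of size $N>P$. Then*

$$\sum_h\Delta_h\le\frac{N}{N-P}\,V(N),$$

*so bargaining does not break down if $\varphi\le1-P/N$.*

The bound in part (ii) is approached in the example of Proposition 2(i), with one observation per holder and $N\le S+P$. At equal bargaining weights, a breakdown requires fewer than two observations per post-prediction covariate.

### 5.2 Entry and Market Structure

**Corollary 3 (Economies of scale).** *For Gaussian samples:*

*(i) if $N'\ge N>P$, then $V(N)/N\ge(1-P/N)\,V(N')/N'$;*

*(ii) $V(N_1+\dots+N_m)\le V(N_1+P)+\dots+V(N_m+P)$.*

The same bound limits the feedback from users to data. Let finitely many firms share a mass $M$ of users, each of whom supplies one observation that lasts one period. Firm $f$ has Gaussian samples, at most $P$ post-prediction covariates, and a value function $V_f$, interpolated linearly between integers. Its market share is proportional to $q_fV_f^\gamma$, where $q_f>0$ and $\gamma\in(0,1)$. A steady state satisfies

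$$N_f=M\,\frac{q_fV_f(N_f)^\gamma}{\sum_gq_gV_g(N_g)^\gamma}\qquad\text{for every }f.$$

**Corollary 4 (Data feedback).** *At most one steady state has $N_f>P/(1-\gamma)$ for every firm. In it, identical firms have equal shares.*

In this model, two identical firms can remain unequal only if the smaller one holds no more than $P/(1-\gamma)$ observations.

## 6 Conclusion

In Gaussian linear prediction, representative datasets are substitutes when every covariate can be used. Post-prediction covariates relax this law by a known amount, which in Gaussian samples is at most one observation each. Their increasing returns can be large when their number is comparable to the sample size, as in the limit studied by Colla Rizzi (2026). When their number is small relative to the sample, so is their effect on claims and on value per observation.

The results concern returns to observations, and they leave the complementarity among covariates untouched. I have also not shown that the S-shape found in the limit holds exactly in finite samples. Theorem 2 bounds the size of the departure from concavity, but not the number of inflection points.

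# Appendix: Proofs

## A Proofs for Section 2

**Lemma 2 (Symmetry).** *Let $A$ be a fixed positive definite matrix and let $B$ be isotropic. Then $\mathbb E(A+B)^{-1}$ is diagonal in every orthonormal eigenbasis of $A$. The matrix $L\equiv\mathbb E[B(A+B)^{-1}]$ is symmetric, with $0\preceq L\preceq I$, and it is positive definite unless $B=0$ almost surely.*

*Proof.* Work in an eigenbasis, so that $A=\operatorname{diag}(a_k)$. Conjugation by a diagonal matrix of signs fixes $A$ and preserves the distribution of $B$. It therefore fixes $\mathbb E(A+B)^{-1}$, which must be diagonal.

Since $B(A+B)^{-1}=I-A(A+B)^{-1}$, the matrix $L$ is diagonal, with entries $1-a_k\mathbb E[(A+B)^{-1}]_{kk}$. These lie in $[0,1]$ because $0\preceq(A+B)^{-1}\preceq A^{-1}$.

If entry $k$ is zero, the positive semidefinite matrix $A^{-1}-(A+B)^{-1}=(A+B)^{-1}BA^{-1}$ annihilates the basis vector $e_k$ almost surely. Then $Be_k=0$ almost surely, and isotropy gives $B=0$ almost surely. ∎

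**Proof of Lemma 1.** Let $z=\Sigma^{-1/2}x_0$, which has identity covariance. The observed covariates are $S$ linearly independent linear forms in $z$. The conditional mean of $z$ is linear, so it equals the best linear predictor $\Pi z$, where $\Pi$ projects on the span of these forms.

Let $m$ be the posterior mean of $\Sigma^{1/2}\beta$. By independence, the optimal prediction is $m^\top\Pi z$, and without data it is zero. Value is the variance of the prediction, $\mathbb E[m^\top\Pi m]$, and $\mathbb E[mm^\top]=C-\mathbb EC_H$. This gives the trace formula.

A sum of independent isotropic matrices is isotropic. By Lemma 2, $C-\mathbb EC_H$ is then diagonal in the eigenbasis, with entries $\lambda_k\ell_k(H)$. The diagonal entries of $\Pi$ lie in $[0,1]$ and sum to $S$. ∎

## B Proofs for Section 3

**Proof of Theorem 1.** Condition on the information matrices in $H$ and put $A=C_H^{-1}$. Write

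$$R=A^{-1},\quad R_i=(A+B_i)^{-1},\quad R_j=(A+B_j)^{-1},\quad R_{ij}=(A+B_i+B_j)^{-1}.$$

Since $\Pi=I$, we must show that $\mathbb E\operatorname{tr}(R-R_i-R_j+R_{ij})\ge0$. The resolvent identity gives

$$R(B_i+B_j)R_{ij}=R-R_{ij},\qquad R_iB_jR_{ij}=R_i-R_{ij},\qquad R_jB_iR_{ij}=R_j-R_{ij}.$$

Subtracting the last two equations from the first,

$$R-R_i-R_j+R_{ij}=(R-R_i)B_jR_{ij}+(R-R_j)B_iR_{ij}. \tag{3}$$

Suppose first that $B_i$ and $B_j$ are bounded, so that each term is integrable. Average the first term on the right over $B_j$, given $B_i$. By Lemma 2, applied to $A+B_i$, the matrix $L_j=\mathbb E[B_jR_{ij}\mid A,B_i]$ is symmetric and lies between $0$ and $I$. Treat the second term in the same way. Taking traces gives Expression (2).

In general, replace each of the two matrices $B$ by the isotropic matrix $B\,\mathbf 1\{\|B\|\le c\}$ and let $c\to\infty$. The resolvents are bounded by $R$, the matrices $L$ are bounded by $I$, and all converge almost surely. So Expression (2) still equals the gap.

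Both $R-R_i$ and $R-R_j$ are positive semidefinite, so both traces in (2) are nonnegative. If both datasets are informative, $L_j$ is positive definite and $R-R_i\ne0$ with positive probability, so the gap is positive. ∎

**Proof of Corollary 1.** Part (i) is Theorem 1 with one observation per holder.

For part (ii), the Bayes risk under any zero-mean prior with covariance $\Omega$ is at most the risk of the best linear predictor. That risk equals the Bayes risk under $\mathcal N(0,\Omega)$. The supremum can therefore be taken over Gaussian priors. By part (i), it is a supremum of convex functions of $N$. ∎

**Proof of Proposition 1.** Let $z=\Sigma^{-1/2}x_0$. Fix orthonormal vectors $u,v$, and write $z_u,z_v$ for the coordinates of $z$ along them.

*Step 1: a moment condition.* By bounded convergence, $V(2)\le2V(1)$ extends first to the singular matrix $C=a\,uu^\top+c\,vv^\top$, with $a,c>0$, and then to $\sigma=0$. Two observations then reveal the weights almost surely, so $V(2)=a+c$. One observation is worth $\mathbb E[z^\top C^2z/z^\top Cz]$. Hence

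$$0\le2V(1)-V(2)=(a-c)\,\mathbb E\,\frac{az_u^2-cz_v^2}{az_u^2+cz_v^2}.$$

Letting $a$ approach $c$ from each side gives $\mathbb Ef(z)=0$, where $f(z)=(z_u^2-z_v^2)/(z_u^2+z_v^2)$. Let $\rho$ be the density on the sphere of the direction of $z$ with a random sign. Then $\rho$ is even, and it is orthogonal to every rotation of the bounded function $f$.

*Step 2: reduction to harmonics.* I use standard facts about spherical harmonics (Stein and Weiss 1971, Chapter IV). The space $\mathcal Y_d$ of harmonics of degree $d$ consists of the polynomials of degree at most $d$ that are orthogonal on the sphere to all polynomials of lower degree. These spaces are irreducible and pairwise inequivalent under the orthogonal group.

The projection $f_d$ of $f$ on $\mathcal Y_d$ is therefore an integral of rotations of $f$ against a continuous function. So $\rho$ is orthogonal to every rotation of $f_d$. If $f_d\ne0$, these rotations span $\mathcal Y_d$. It suffices to show that $f_d\ne0$ for every even $d\ge2$, because $\rho$ is then orthogonal to every harmonic of positive degree and is constant.

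*Step 3: the projections do not vanish.* On the unit sphere write $(z_u,z_v)=\sqrt s\,(\cos\phi,\sin\phi)$, so that $f=\cos2\phi$. Under the uniform measure, $\phi$ is uniform and independent of $s$, whose density is proportional to $(1-s)^{(K-4)/2}$. Let $p_j$ be the orthogonal polynomial of degree $j$ for the measure $d\nu=s^2(1-s)^{(K-4)/2}ds$ on $(0,1)$. Put

$$Y=s\,p_j(s)\cos2\phi,$$

a polynomial in $z$ of degree $2j+2$. Multiplying a polynomial of lower degree by $\cos2\phi$ and averaging at fixed $s$ gives $s\,q(s)$, with $q$ a polynomial of degree below $j$. Hence $Y\in\mathcal Y_{2j+2}$.

The inner product of $f$ and $Y$ is a positive multiple of $\int s^{-1}p_j\,d\nu$. Since $(p_j(s)-p_j(0))/s$ has degree below $j$,

$$p_j(0)\int s^{-1}p_j\,d\nu=\int s^{-1}p_j^2\,d\nu>0 .$$

So $f_{2j+2}\ne0$. ∎

## C Proofs for Section 4

Work in the eigenbasis of $C$, and put $\Lambda=\operatorname{diag}(\lambda_k)$. A Gaussian sample is then $y=Gb+\sigma\varepsilon$, where $G$ is an $N\times K$ matrix of independent standard Gaussians. Write $g_k$ for its columns, and $G_J$ for the columns in a set $J$.

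**Proof of Theorem 2.** The case $P=0$ follows from Theorem 1, so let $P\ge1$.

*Step 1: reduction to independent covariates.* The vertices of the polytope $\{\theta\in[0,1]^K:\sum_k\theta_k=S\}$ are indicators of sets of size $S$. Indeed, a point with one fractional coordinate has two, and it can be moved in both directions along their difference. So $\theta=\sum_Jw_J\mathbf 1_J$ for probability weights $w_J$ on such sets. By Equation (1),

$$W=\sum_Jw_JW_J,\qquad W_J(H)\equiv\sum_{k\in J}\lambda_k\ell_k(H).$$

The same decomposition holds for $V$. It holds for $W^+$ by letting the noise of the added observations tend to zero.

Let $\bar W_J(H)$ be the expected reduction in the total variance of $b_J$ when the other $P$ components, $b_{J^c}$, are revealed as well. Since $b_J$ and $b_{J^c}$ are independent, this is the value in a model on $\mathbb R^J$ with prior covariance $\Lambda_J$, isotropic information matrices $(B_h)_{JJ}$, and no post-prediction covariates. It is nondecreasing, zero on the empty set, and submodular by Theorem 1. Revealing $b_{J^c}$ cannot raise the posterior variance, so $W_J\le\bar W_J$.

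Define $\bar V_J$ in the same way, and set $\bar W=\sum_Jw_J\bar W_J$ and $\bar V=\sum_Jw_J\bar V_J$. The remaining claims in parts (i) and (ii) are linear, so it suffices to prove them for each $J$.

*Step 2: $\bar W_J\le W_J^+$.* Let $B=\sum_{h\in H}B_h$, and let $G$ be the $P\times K$ design of the exact observations. Almost surely $G_{J^c}$ is invertible, so they reveal $b_{J^c}+Zb_J$, where $Z=G_{J^c}^{-1}G_J$.

Let $F$ be the $K\times S$ matrix with block $I$ on the rows in $J$ and block $-Z$ on the other rows. Given the exact observations, $b$ equals $Fb_J$ plus a known vector. The posterior precision of $b_J$ is therefore

$$F^\top(\Lambda^{-1}+B)F\succeq\Lambda_J^{-1}+F^\top BF .$$

Write $F=UR$, where $R=(I+Z^\top Z)^{1/2}\succeq I$ and $U$ has orthonormal columns. Given $Z$, isotropy implies that $U^\top BU$ is distributed as $B_{JJ}$. So $F^\top BF$ is distributed as $RB_{JJ}R$, with $R$ independent of $B_{JJ}$.

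The distribution of $Z$ is invariant under rotations on the right. Hence $R$ is isotropic, and so is $RB_{JJ}R$. This matrix has the same eigenvalues as $B_{JJ}^{1/2}R^2B_{JJ}^{1/2}\succeq B_{JJ}$, so its ordered eigenvalues are at least those of $B_{JJ}$.

An isotropic matrix is distributed as the diagonal matrix of its ordered eigenvalues, conjugated by an independent Haar orthogonal matrix. Using the same Haar matrix for both, we can couple copies of $RB_{JJ}R$ and $B_{JJ}$ so that the first dominates the second. Thus

$$\mathbb E\operatorname{tr}(\Lambda_J^{-1}+F^\top BF)^{-1}\le\mathbb E\operatorname{tr}(\Lambda_J^{-1}+B_{JJ})^{-1},$$

which proves part (i).

*Step 3: Gaussian samples.* Let $N\ge P$. Given $G$, we have $y=G_Jb_J+\xi$, where $\xi$ is Gaussian, independent of $b_J$, with covariance $\sigma^2I+G_{J^c}\Lambda_{J^c}G_{J^c}^\top$. The eigenvalues of this covariance are $\sigma^2$, repeated $N-P$ times, and $\sigma^2+\mu_i(N)$ for $i=1,\dots,P$. Here $\mu(N)$ lists the ordered eigenvalues of $\Lambda_{J^c}^{1/2}G_{J^c}^\top G_{J^c}\Lambda_{J^c}^{1/2}$. Adding a row to $G$ adds a positive semidefinite matrix to the latter, so $\mu(N+1)\ge\mu(N)$ coordinatewise.

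Rotate the sample into an eigenbasis of the covariance of $\xi$. The rotation depends only on $G_{J^c}$, so the rotated $G_J$ is again standard Gaussian and independent of $\mu(N)$.

Let $\Psi(n;\mu)$ be the value, in the model on $\mathbb R^J$, of $n$ Gaussian observations with noise variance $\sigma^2$ and $P$ more with variances $\sigma^2+\mu_i$. We have shown that

$$V_J(N)=\mathbb E\,\Psi\big(N-P;\mu(N)\big).$$

The function $\Psi$ is nonincreasing in $\mu$ and is at least $\bar V_J(n)$. Hence $V_J(N)\ge\bar V_J(N-P)$, and

$$V_J(N+1)-V_J(N)\le\mathbb E\big[\Psi(N+1-P;\mu(N))-\Psi(N-P;\mu(N))\big].$$

By Theorem 1, removing the $P$ degraded observations can only raise the marginal value of a clean one. The right side is therefore at most $\bar V_J(N+1-P)-\bar V_J(N-P)$. This proves part (ii).

*Step 4: part (iii).* For $N>P$, part (ii), concavity and $\bar V(0)=0$ give

$$V(N+1)-V(N)\le\frac{\bar V(N-P)}{N-P}\le\frac{V(N)}{N-P}. \tag{4}$$

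Rearranging gives $V(N+1)/(N+1-P)\le V(N)/(N-P)$. ∎

**The noise-free model.** In a Gaussian sample,

$$\ell_k(N)=\mathbb E\big[\lambda_k\,g_k^\top(\sigma^2I+G\Lambda G^\top)^{-1}g_k\big], \tag{5}$$

and the integrand lies in $[0,1]$. As $\sigma\to0$, it tends to $Q_{kk}$, where $Q$ is the orthogonal projection on the row space of $G\Lambda^{1/2}$. At $\sigma=0$, define $\ell_k(N)=\mathbb EQ_{kk}$. These fractions depend only on the ratios of the signals. They are nondecreasing in $N$ and sum to $\min\{N,K\}$.

**Lemma 3 (Separated signals).** *Let $\sigma=0$, and take a sequence of ordered signals along which every ratio $\lambda_{k+1}/\lambda_k$ converges. Cut $\{1,\dots,K\}$ into blocks wherever the limit is zero. For a block $I=\{u+1,\dots,v\}$, let $\ell^I$ denote the fractions learned in the noise-free model that contains only that block, with its limiting ratios. Then $\ell_k(N)\to\ell_k^I\big((N-u)_+\big)$ for every $k\in I$.*

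*Proof.* The cases $N=0$ and $N\ge K$ are immediate. Otherwise, let $I=\{u+1,\dots,v\}$ be the block that contains $N$. Almost surely, the row space of $G$ has a basis $w_1,\dots,w_N$ whose first $N$ coordinates form the identity matrix. The vectors $\Lambda^{1/2}w_i/\sqrt{\lambda_i}$ span the range of $Q$.

For $i\le u$, these vectors converge to $e_i$. For $u<i\le N$, they converge to the restriction of $w_i$ to $I$, rescaled by the square roots of the limiting ratios. The limits are linearly independent, so $Q$ converges to the projection on their span. This projection is the identity on the earlier blocks and zero on the later ones.

The restrictions of $w_{u+1},\dots,w_N$ to $I$ span the projection on $\mathbb R^I$ of those vectors in the row space of $G$ whose first $u$ coordinates vanish. This subspace has dimension $N-u$, and its distribution is invariant under orthogonal transformations of $\mathbb R^I$. It is therefore distributed as the row space of a standard Gaussian matrix with $N-u$ rows. Bounded convergence completes the proof. ∎

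**Proof of Proposition 2.** (i) Take $\Sigma=I$ and $\Omega$ diagonal, with signal one for each usable covariate and signal $c$ for each post-prediction covariate. Let $\sigma\to0$ and then $c\to\infty$, and apply Lemma 3. Convergence for $N\le K$ suffices, because $V$ is nondecreasing and at most $S$.

(ii) Take $K=n$, $S=1$, $\Sigma=I$ and $\lambda_k=\delta^k$. Put $v_0=0$, and choose $\theta_k$ proportional to $(v_k-v_{k-1})/\lambda_k$, with sum one. These shares arise from $\Omega=O\Lambda O^\top$, where the orthogonal matrix $O$ has first row $(\sqrt{\theta_k})_k$. By Equation (1), $V(N)$ is proportional to $\sum_k(v_k-v_{k-1})\ell_k(N)$. As $\sigma\to0$ and then $\delta\to0$, Lemma 3 gives $\ell_k(N)\to\mathbf 1\{k\le N\}$. So $V(N)/V(n)\to v_N$.

(iii) Keep $\Omega$ and $\sigma$ from part (ii), and let the firm observe every covariate. Draw covariates from $\mathcal N(0,I)$ with probability $1-\epsilon$, and from $\mathcal N(0,I+\epsilon^{-2}e_1e_1^\top)$ otherwise, where $e_1$ now denotes the first covariate. Then $\Sigma=I+\epsilon^{-1}e_1e_1^\top$. With $\Omega_N$ the posterior covariance of $\beta$, Lemma 1 gives

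$$\epsilon V(N)=\mathbb E\operatorname{tr}\big[(\epsilon I+e_1e_1^\top)(\Omega-\Omega_N)\big].$$

The integrand is bounded, and with probability at least $1-N\epsilon$ the whole sample comes from $\mathcal N(0,I)$. As $\epsilon\to0$, the right side therefore tends to the value in part (ii). ∎

**Proof of Theorem 3.** Write $T_r(N)=\ell_1(N)+\dots+\ell_r(N)$. Steps 1 to 4 prove part (i) at $\sigma=0$, by induction on $K$. Since $T_r$ is nondecreasing and is constant from $N=K$ on, only the second differences at $1\le N\le K-1$ need a sign. In particular, the case $K=1$ is immediate.

*Step 1: a differential equation.* Put $t_k=\ln\lambda_k$, let $t$ range over $\mathbb R^K$, and write $\partial_k=\partial/\partial t_k$. For $1\le N\le K$, let $\Phi_N(t)=\mathbb E\ln\det(G\Lambda G^\top)$, and let $\Phi_0=0$. We have

$$\partial_k\ln\det(G\Lambda G^\top)=Q_{kk},\qquad\partial_jQ_{ik}=\tfrac12(\delta_{ij}+\delta_{jk})Q_{ik}-Q_{ij}Q_{jk}.$$

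All derivatives are polynomials in the bounded entries of $Q$. So $\Phi_N$ is smooth and symmetric, with $\partial_k\Phi_N=\ell_k(N)$ and $\partial_k^2\Phi_N=\ell_k(N)-\mathbb EQ_{kk}^2$.

Fix $j\ne k$, and rotate the columns $(g_j,g_k)$ to $(g_j\cos\phi+g_k\sin\phi,\ g_k\cos\phi-g_j\sin\phi)$. The derivative of $G\Lambda G^\top$ in $\phi$ is $(\lambda_j-\lambda_k)(g_jg_k^\top+g_kg_j^\top)$. The derivative of $\lambda_j\lambda_k\,g_j^\top(G\Lambda G^\top)^{-1}g_k$ is therefore

$$\lambda_jQ_{kk}-\lambda_kQ_{jj}-(\lambda_j-\lambda_k)(Q_{jj}Q_{kk}+Q_{jk}^2).$$

This expression is bounded, and the rotation preserves the distribution of $G$, so its mean is zero. For $t_j\ne t_k$, this reads

$$\mathbb E[Q_{jj}Q_{kk}+Q_{jk}^2]=\frac{\ell_j+\ell_k}{2}-\frac12\coth\Big(\frac{t_j-t_k}{2}\Big)(\ell_j-\ell_k).$$

Sum over ordered pairs $j\ne k$. Since $\operatorname{tr}Q=\operatorname{tr}Q^2=N$, the left side sums to

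$$N^2+N-2\sum_k\mathbb EQ_{kk}^2=N^2-N+2\sum_k\partial_k^2\Phi_N .$$

The first term on the right sums to $(K-1)N$. Wherever the coordinates of $t$ are distinct, we obtain

$$\mathcal L\Phi_N=N(K-N),\qquad\mathcal L\equiv2\sum_k\partial_k^2+\sum_{j<k}\coth\Big(\frac{t_j-t_k}{2}\Big)(\partial_j-\partial_k). \tag{6}$$

*Step 2: the equation for second differences.* Fix $1\le N\le K-1$, and put

$$\Gamma=2\Phi_N-\Phi_{N-1}-\Phi_{N+1},\qquad d_k=\partial_k\Gamma,\qquad U_r=d_1+\dots+d_r .$$

Then $U_r=2T_r(N)-T_r(N-1)-T_r(N+1)$ and $U_0=U_K=0$. We must show that $U_r\ge0$ on the set $\mathcal T=\{t_1\ge\dots\ge t_K\}$.

By Equation (6), $\mathcal L\Gamma$ is constant. Applying $\partial_1+\dots+\partial_r$ gives

$$\mathcal LU_r=\sum_{j\le r<k}c_{jk}(d_j-d_k),\qquad c_{jk}\equiv\frac{1}{2\sinh^2\big((t_j-t_k)/2\big)}. \tag{7}$$

If $j$ and $k$ are both at most $r$ or both above $r$, then $U_r$ is symmetric in $t_j$ and $t_k$. The corresponding term of $\mathcal LU_r$ then extends continuously to $t_j=t_k$, where it equals $(\partial_j-\partial_k)^2U_r$. With this reading, Equation (7) holds at every $t\in\mathcal T$ with $t_r>t_{r+1}$.

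*Step 3: a negative infimum would be attained.* Suppose that the infimum of $U_r(t)$ over $r$ and $t\in\mathcal T$ is negative. Take a minimizing sequence with $r$ fixed and $t_K=0$, along which every gap $t_k-t_{k+1}$ converges in $[0,\infty]$.

Suppose that some gap diverges, and let $I=\{u+1,\dots,v\}$ be the block that contains $r$. By Lemma 3, for every $n$,

$$T_r(n)\to\min\{n,u\}+\sum_{k=u+1}^r\ell_k^I\big((n-u)_+\big).$$

The block has fewer than $K$ elements, so by induction the last sum is concave on $n\ge u$. Its increments are at most one, and the first term has increments equal to one up to $u$. The limit is therefore concave in $n$, so $U_r$ has a nonnegative limit, a contradiction. Hence every gap stays bounded, and the infimum is attained at some pair $(r,t)$.

*Step 4: the maximum principle.* Within a run of equal coordinates of $t$, the $d_k$ are equal by symmetry, so $U_i$ is affine in $i$ between the boundaries of the run. We may therefore take $r$ at such a boundary. Since $U_0=U_K=0$, this means that $0<r<K$ and $t_r>t_{r+1}$.

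Near $t$, sorting the coordinates does not change $U_r$. So $t$ is an unconstrained local minimum of $U_r$. The gradient vanishes there and the Hessian is positive semidefinite, so the left side of Equation (7) is nonnegative.

For $j\le r<k$, the coefficient $c_{jk}$ is nondecreasing in $j$ and nonincreasing in $k$. Put $c_{0k}=c_{j,K+1}=0$. Summation by parts and the minimality of $U_r$ give

$$\sum_{j\le r}c_{jk}d_j=\sum_{j\le r}(c_{jk}-c_{j-1,k})(U_r-U_{j-1})\le c_{1k}U_r<0\qquad\text{for each }k>r,$$

$$\sum_{k>r}c_{jk}d_k=\sum_{k>r}(c_{jk}-c_{j,k+1})(U_k-U_r)\ge0\qquad\text{for each }j\le r.$$

So the right side of Equation (7) is negative. This contradiction proves part (i) at $\sigma=0$.

*Step 5: noise.* Add $m$ components of signal $\sigma^2/m$ to the noise-free model. For large $m$ they are the weakest, so $T_r$ is concave for each $r\le K$. By the law of large numbers, their contribution to $G\Lambda G^\top$ tends to $\sigma^2I$. By bounded convergence, the first $K$ fractions learned tend to those in Equation (5). This proves part (i).

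*Step 6: parts (ii) and (iii).* Put $a_k=\theta_k\lambda_k$ and $a_{K+1}=0$. Then $V=\sum_r(a_r-a_{r+1})T_r$, which is concave if $a_k$ is nonincreasing. This is part (ii).

For part (iii), let $\bar V$ be the value when the weights of the $P^*$ strong post-prediction covariates are revealed. By independence, this is the value in the model without those covariates, and $V\le\bar V$. In that model no post-prediction covariate is stronger than a usable one, so $\bar V$ is concave by part (ii).

For the lower bound, let the firm project its sample on the orthogonal complement in $\mathbb R^N$ of the $P^*$ corresponding columns of $G$. These columns are independent of the other columns and of the noise. In an orthonormal basis of the complement, the result is a Gaussian sample of size $N-P^*$ from the model without those covariates. Hence $V(N)\ge\bar V(N-P^*)$. ∎

## D Proofs for Section 5

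**Proof of Corollary 2.** (i) Add the holders outside a set $H$ one at a time. By Theorem 1, each adds at least $\Delta_h$, so

$$W(\mathcal H)-W(H)\ge\sum_{h\notin H}\Delta_h .$$

The inequality is strict if at least two holders lie outside $H$. Taking $H=\varnothing$ gives the first claim.

The firm and the holders in $H$ together receive $W(\mathcal H)-\varphi\sum_{h\notin H}\Delta_h\ge W(H)$, and payments are nonnegative. So the allocation is in the core. Taking $H=\mathcal H\setminus\{i,j\}$ shows that the joint contribution of $i$ and $j$ exceeds $\Delta_i+\Delta_j$.

(ii) Let holder $h$ own $n_h$ observations. If $N-n_h>P$, Theorem 2(iii) gives $V(N-n_h)\ge(N-n_h-P)V(N)/(N-P)$. Otherwise this inequality holds because its right side is nonpositive. So $\Delta_h\le n_hV(N)/(N-P)$, and the claim follows by summing. ∎

**Proof of Corollary 3.** By Theorem 2(iii), $V(N)/(N-P)\ge V(N')/(N'-P)\ge V(N')/N'$, which is part (i). A concave function that vanishes at zero is subadditive, so Theorem 2(ii) gives

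$$V\Big(\sum_hN_h\Big)\le\bar V\Big(\sum_hN_h\Big)\le\sum_h\bar V(N_h)\le\sum_hV(N_h+P).\qquad∎$$

**Proof of Corollary 4.** Let $n\ge P$ be an integer, and let $s$ be the slope of $V_f$ on $[n,n+1]$. Then $(n-P)s\le V_f(n)$, by Inequality (4) if $n>P$ and trivially if $n=P$. Hence $(N-P)s\le V_f(N)$ on that interval.

The logarithm of $\psi_f(N)\equiv q_fV_f(N)^\gamma/N$ therefore has slope at most $\gamma/(N-P)-1/N$, which is negative for $N>P/(1-\gamma)$.

In a steady state with every firm in this range, $\psi_f(N_f)$ is the same for all firms. If two such steady states had different common values, every firm would be larger in one than in the other. This contradicts $\sum_fN_f=M$. So the common values agree, and the steady states coincide. Identical firms have the same $\psi_f$ and hence the same size. ∎
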